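# The Price of Being Less Distributional: Tight Second-Order Bounds for Reinforcement Learning with $k$ Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Reinforcement Learning (DistRL) with the log-likelihood attains second-order bounds, which scale with the variance of the return. We determine how much of the return distribution must be fitted to keep them. Suppose the likelihood is replaced by a loss of dimension $k$, such as a loss on $k$ moments, quantiles or categorical probabilities. For $\log^3N\le k\le\sqrt N/2$, we prove that the best possible offline guarantee is the likelihood's guarantee with the sample size $N$ divided by $\Theta(\log N/\log k)$. The lower bound holds for every such loss, convex or not, already in two-action contextual bandits. The matching upper bound holds for every horizon. It uses a new summary of the return whose Bellman backup is exact, under an assumption weaker than distributional Bellman completeness. Hence $N^\alpha$ statistics recover the second-order rate up to a constant for any fixed $\alpha>0$, and $N^{o(1)}$ statistics never do.

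## 1 Introduction

DistRL fits the distribution of the cumulative cost, even when the goal is only to minimize its mean (Bellemare et al., 2017). Wang et al. (2024a) gave a statistical reason for doing so. In offline RL with horizon $H$ and $N$ samples per step, pessimism over a log-likelihood confidence set returns a policy $\hat\pi$ with

$$
V^{\hat\pi}-V^{\tilde\pi}\le O\Bigg(H\sqrt{\frac{\mathrm{Var}(Z^{\tilde\pi})\,C^{\tilde\pi}\beta}{N}}+\frac{H^{2.5}C^{\tilde\pi}\beta}{N}\Bigg).\tag{1}
$$

Here $\tilde\pi$ is any comparator, $Z^{\tilde\pi}$ is its return, $C^{\tilde\pi}$ measures its coverage, and $\beta$ is the log-size of the hypothesis classes. The bound has no factor $\log N$, and the algorithm needs no variance weights. As those authors note, the drawback is that a whole conditional distribution must be modeled.

Practical agents predict a fixed number $k$ of statistics. This leads to our question: how far can (1) be improved by shrinking the object that is fitted? We show that the answer is an exact trade-off between $k$ and the sample size.

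The trade-off has a simple cause. To adapt to an unknown variance, a loss must be sensitive at each of about $\log N$ scales, and these sensitivities add up. For a loss of dimension $k$, their sum is at most the gain from overfitting one observation of probability at least $1/(k+1)$. A class of log-size $\beta$ can overfit about $\beta/\log k$ such observations. So at some scale the signal is weaker than it should be by a factor $\log N/\log k$.

We make three contributions.

1. For contextual bandits, we prove that every loss of dimension $k$ loses a factor $\Omega(\log N/\log(k+1))$ in sample size. The factor multiplies $\beta$, whether $\beta$ comes from a large class or from high confidence (Section 4).
2. For offline RL, we construct a loss that loses only $O(\log N/\log k)$. It is the cross-entropy of the return wrapped around a few circles of geometrically decreasing length (Section 5).
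3. Together, these results determine the optimal loss in sample size up to universal constants (Corollary 5.3).

Our lower bound concerns algorithms that sum one loss over the data and then minimize it or act pessimistically over its near-minimizers. This is the design for which (1) was proved. It is not a lower bound for all algorithms.

## 2 Related Works

**Loss functions and adaptivity.** Foster and Krishnamurthy (2021) showed that the binary cross-entropy gives small-loss bounds and that plug-in squared loss does not. Wang et al. (2023) obtained small-loss bounds for DistRL, and Wang et al. (2024a) sharpened them to second order. The closest lower bound to ours is by Wang et al. (2024b), who showed that plug-in binary cross-entropy is not second order. These counterexamples each treat one scalar loss. We borrow their device of rare, noisy contexts, but treat all losses of each dimension and obtain the exact rate.

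**Theorem 2.1 (Informal).** *The best loss of dimension $k$ does with $N$ samples what the log-likelihood does with $\Theta(N\log k/\log N)$ samples. Corollary 5.3 gives the formal statement.*

Li and Jun (2025) obtain a second-order regression bound from mean predictions alone. Their min-max objective compares pairs of hypotheses, so it lies outside our lower bound.

**Finite summaries of the return.** Rowland et al. (2019) introduced Bellman-closed statistics. Later work learns mean embeddings (Wenliang et al., 2024), moments (Cho et al., 2025; Bringas Miranda et al., 2026) and characteristic functions (Farahmand, 2019; Cai et al., 2026). Our summary also consists of values of the characteristic function, and our completeness assumption is in the spirit of Cho et al. (2025). These works do not give second-order bounds for policy learning.

**Borrowed tools.** Our notion of dimension comes from property elicitation (Frongillo and Kash, 2021; Finocchiaro et al., 2021). Measuring information by a drop in Bayes risk is due to DeGroot (1962). Splitting it over binary digits resembles lower bounds for augmented indexing (Miltersen et al., 1998). Recovering a number from phases at geometric frequencies appears in Kitaev (1995), and modular quantization with side information appears in Mayekar et al. (2021). Cross-entropy against smoothed targets follows Imani and White (2018).

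## 3 Preliminaries

**Offline RL.** Consider an MDP with horizon $H$, a known initial distribution $d_1$, and nonnegative costs whose sum lies in $[0,1]$. For a policy $\pi$, let $Z^\pi_h(x,a)$ be the law of the cost-to-go, $Z^\pi$ the law of the total cost, $V^\pi$ its mean, and $d^\pi_h$ the law of $(x_h,a_h)$. For each $h$ we observe $N$ i.i.d. tuples $(x_{h,i},a_{h,i},c_{h,i},x'_{h,i})$ with $(x_{h,i},a_{h,i})\sim\nu_h$. The coverage of $\pi$ is $C^\pi=\max_h\|\mathrm dd_h^\pi/\mathrm d\nu_h\|_\infty$.

We write $\bar P$ for the mean of a distribution $P$ and $\delta_y$ for a point mass. The learner has a finite policy class $\Pi$ and a class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Each $\mathcal F_h$ is a finite set of maps from state-action pairs to distributions on $[0,1]$, and $f_{H+1}\equiv\delta_0$. Let $f_h(x,\pi)$ be the mixture of $f_h(x,a)$ over $a\sim\pi_h(x)$. The backup $\mathcal T^\pi_hf_{h+1}(x,a)$ is the law of $c+z$, where $(c,x')$ is a transition from $(x,a)$ and $z\sim f_{h+1}(x',\pi)$. For a failure probability $\delta\in(0,1/2]$, set
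$$\beta=\log\big(H|\Pi|\max_h|\mathcal F_h|/\delta\big).$$

A contextual bandit (CB) is the case $H=1$. There, $\mathcal F$ is *realizable* if it contains the true conditional cost distribution.

**Losses.** A *loss* consists of a prediction set $\mathcal R$, a function $\ell:\mathcal R\times[0,1]\to(-\infty,\infty]$, and a summary $P\mapsto\Gamma P\in\mathcal R$. We require that $\Gamma P$ minimizes the risk $R(r,P)=\mathbb E_{Y\sim P}\,\ell(r,Y)$ over $r$, and that the minimum $R^*(P)$ is finite.

One real number can encode a whole distribution, so counting coordinates is meaningless without some regularity. We count the equations that certify a prediction as optimal.

**Definition 3.1 (Dimension).** A loss has *dimension $k$* if, for every finitely supported $P$, there is $v:\mathrm{supp}(P)\to\mathbb R^k$ with $\mathbb E_Pv=0$ and the following property. The prediction $\Gamma P$ minimizes $R(\cdot,P')$ for every distribution $P'$ on $\mathrm{supp}(P)$ with $\mathbb E_{P'}v=0$.

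The definition covers the following cases.

- *Summaries determined by $k$ expectations $\mathbb E_P\psi(Y)$, with any loss they minimize.* Take $v=\psi-\mathbb E_P\psi$. This includes $k$ moments and categorical predictions on $k+1$ atoms.
- *Finite convex losses on $\mathbb R^k$.* Take subgradients $v(y)\in\partial\ell(\Gamma P,y)$ that average to zero. This includes $k$ quantiles (Dabney et al., 2018) and $k$ expectiles.
- *Summaries characterized by $k$ estimating equations*, whether or not the loss is convex.

**Pessimism with a loss.** In a CB, let $\mathcal L(f)=\sum_{i=1}^N\ell(\Gamma f(x_i,a_i),c_i)$. Given a slack $\tau\ge0$, define
$$
\hat{\mathcal F}=\Big\{f\in\mathcal F:\mathcal L(f)\le\min_{g\in\mathcal F}\mathcal L(g)+\tau\Big\},\qquad
\hat\pi\in\arg\min_{\pi\in\Pi}\max_{f\in\hat{\mathcal F}}\mathbb E_{x\sim d_1}\bar f(x,\pi).\tag{2}
$$
With the negative log-likelihood, this is P-DISCO (Wang et al., 2023), the algorithm behind (1). With $\tau=0$, it is empirical risk minimization. The algorithm may use the exact mean of each hypothesis, even if $\Gamma$ does not determine it.

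**Definition 3.2 (Overhead).** A loss has *overhead $\rho$* at sample size $N$ if, for every CB, $\Pi$, realizable $\mathcal F$ and $\delta$, some slack makes (2) satisfy, with probability at least $1-\delta$,
$$
V^{\hat\pi}-V^{\tilde\pi}\le\sqrt{\frac{\mathrm{Var}(Z^{\tilde\pi})\,C^{\tilde\pi}\beta}{N/\rho}}+\frac{C^{\tilde\pi}\beta}{N/\rho}\qquad\text{for all }\tilde\pi\in\Pi.
$$
Let $\rho^*(N,k)$ be the infimum of the overheads of losses of dimension $k$. The loss may depend on $N$.

By (1), the log-likelihood has constant overhead.

**Hellinger distance.** For densities $p,q$, let $\mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The distance $\mathrm{Hel}$ is a metric, and its square is jointly convex.

## 4 Lower Bounds for CBs

**Theorem 4.1.** *There is a universal $N_0$ with the following property. Let $N\ge N_0$ and $k,m\ge1$ be integers with $m(k+1)\le\sqrt N$. For every loss of dimension $k$, there are a two-action CB, a class $\Pi$ of two policies containing an optimal policy $\pi^\star$, and a realizable $\mathcal F$ such that*
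$$
C^{\pi^\star}=2,\qquad \mathrm{Var}(Z^{\pi^\star})\ge\tfrac17N^{-1/4},\qquad|\mathcal F|\le(1000(k+1))^m,
$$
*and for every slack $\tau\ge0$, with probability at least $0.4$, algorithm (2) suffers*
$$
V^{\hat\pi}-V^{\pi^\star}\ge\frac1{100}\sqrt{\frac{\mathrm{Var}(Z^{\pi^\star})\,m\log N}{N}}.\tag{3}
$$
*For some realizable subclass with two elements, (3) holds with probability at least $0.4\,(1000(k+1))^{-m}$.*

In both statements $\beta=O(m\log(k+1))$, so (3) is of order at least
$$
\sqrt{\frac{\log N}{\log(k+1)}\cdot\frac{\mathrm{Var}(Z^{\pi^\star})\,\beta}{N}}.
$$
Since $m$ can be large, adding $\log N$ to $\beta$ does not absorb the extra factor. The variance is large enough that a lower-order term $\beta\,\mathrm{polylog}(N)/N$ does not absorb it either.

### 4.1 Proof of Theorem 4.1

Throughout, $N$ is larger than a universal constant. Set
$$n=\lfloor\tfrac18\log_2N\rfloor\ge\tfrac18\log N,\qquad M=2^n,\qquad\mathcal Y=\{0,\tfrac1M,\dots,\tfrac{M-1}M\}.$$
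Let $U_B$ denote the uniform distribution on a set $B$. Define the *information* of a distribution $P$ on $\mathcal Y$ by
$$
I(P)=R^*(P)-\mathbb E_{Y\sim P}R^*(\delta_Y).
$$
For the log-likelihood, this is the Shannon entropy. We compare $I(U_{\mathcal Y})$ with two quantities; both lemmas are proved in Appendix A. The first lemma says that a low-dimensional loss can gain all of this information by overfitting one fairly likely observation.

**Lemma 4.2.** *There are $T\subseteq\mathcal Y$ with $|T|\le k+1$ and $y\in T$ such that*
$$G:=\ell(\Gamma U_T,y)-\ell(\Gamma\delta_y,y)\ge I(U_{\mathcal Y}).$$

The second lemma says that some scale $w$ receives at most a $1/n$ share of the information.

**Lemma 4.3.** *Let $q\ge1$ be an integer and $\eta=1/(2q)$. There are $w\in[2/M,1]$ and distributions $P,Q$ on $\mathcal Y$, with the same support, such that:*

1. *$\bar Q-\bar P=\eta w/2$;*
2. *$3w^2/64\le\mathrm{Var}(P)\le w^2/4$, and every atom of $P$ has mass at least $1/(2M)$;*
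3. *$R(\Gamma Q,P)-R^*(P)\le16\eta^2I(U_{\mathcal Y})/n$.*

Take $q=\lceil2\sqrt{N/(mn)}\rceil$, so that $\frac18\sqrt{mn/N}\le\eta\le\frac14\sqrt{mn/N}$. Let $g(c)=\ell(\Gamma Q,c)-\ell(\Gamma P,c)$. The two lemmas give
$$
0\le\mathbb E_P\,g\le mG/N.\tag{4}
$$

**Step 1: the instance.** There is a main context $x^0$, and there are $s=300m(k+1)$ side contexts $x^1,\dots,x^s$. Under $d_1$, each side context has probability $1/N$. Their total probability is $\alpha=s/N\le300/\sqrt N\le0.05$. The data distribution draws $x\sim d_1$ and a uniform action in $\{0,1\}$.

At $x^0$, action $1$ has cost distribution $P$, and action $0$ has the deterministic cost $(\bar P+\bar Q)/2$. At each side context, both actions have cost distribution $U_T$. Let $\Pi=\{\pi_0,\pi_1\}$, where $\pi_a$ always plays $a$. Then $\pi^\star=\pi_1$ and $C^{\pi^\star}=2$.

Since $w^2\ge4N^{-1/4}$,
$$
\tfrac17N^{-1/4}\le(1-\alpha)\mathrm{Var}(P)\le\mathrm{Var}(Z^{\pi^\star})\le\tfrac14w^2+\alpha\le w^2.
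$$
The suboptimality of $\pi_0$ is
$$
\Delta=(1-\alpha)\frac{\eta w}4\ge\frac w{100}\sqrt{\frac{m\log N}N}.
$$
So (3) holds whenever $\hat\pi=\pi_0$. Also $\Delta>m/N$, because $w\ge2N^{-1/8}$ and $\sqrt{m/N}\le N^{-1/4}$.

Let $f^\star$ be the true conditional distribution. For each set $S$ of $m$ side contexts, let $f_S$ agree with $f^\star$ except in two places. It predicts $Q$ at $(x^0,1)$, and it predicts $\delta_y$ for both actions at the contexts in $S$. The class $\mathcal F$ consists of $f^\star$ and all the $f_S$. Its size is $1+\binom sm\le(1000(k+1))^m$.

**Step 2: a wrong hypothesis fits at least as well as the truth.** Call a side context *lucky* if it occurs exactly once in the data and its cost is $y$. Lemma A.1 shows that, with probability at least $0.4$, both of the following hold:

- at least $m$ side contexts are lucky;
- the $N_1$ samples at $(x^0,1)$ satisfy $\sum g(c_i)\le N_1\,\mathbb E_Pg$.

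On this event, choose $S$ among the lucky contexts. By (4),
$$
\mathcal L(f_S)-\mathcal L(f^\star)=\sum_{i:(x_i,a_i)=(x^0,1)}g(c_i)-mG\le0.
$$
Hence some $f_{S'}$ minimizes $\mathcal L$, and it belongs to $\hat{\mathcal F}$ for every slack.

**Step 3: pessimism selects the wrong policy.** Let $\mu(f)$ be the contribution of the side contexts to the value predicted by $f$. It does not depend on the policy. It is the same for all $f_S$, and it differs from $\mu(f^\star)$ by at most $m/N$.

The pessimistic value of $\pi_1$ is therefore at least $(1-\alpha)\bar Q+\mu(f_{S'})$. The pessimistic value of $\pi_0$ is at most $(1-\alpha)\bar Q-\Delta+\mu(f_{S'})+m/N$, which is smaller. Thus $\hat\pi=\pi_0$.

Finally, by a union bound, some fixed $S$ satisfies $\mathcal L(f_S)\le\mathcal L(f^\star)$ with probability at least $0.4/\binom sm$. Step 3 also applies to the class $\{f^\star,f_S\}$, which proves the last claim. ∎

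## 5 Second-Order Bounds for Offline RL with $k$ Statistics

We now match the lower bound. The proof above suggests letting each part of the summary handle about $\log k$ scales, so that $\log N/\log k$ parts cover all of them. For RL, the summary must also be computable through Bellman backups. Wrapping the return around circles meets both requirements.

**The wrapped summary.** Fix $N\ge3$ and an integer $b\ge2$. Set
$$
J=1+\lceil\log_b\sqrt N\rceil,\qquad L_j=4b^{1-j}\quad(1\le j\le J),\qquad D=\lceil7b^2\log N\rceil.
$$
Let $\xi$ have density $\kappa(t)\propto\cos^{2D}(\pi t)$ on $[-\frac12,\frac12]$, and extend $\kappa$ periodically. For a distribution $P$ on $\mathbb R$, let $\mathsf WP$ be the law of
$$
\big(j,\ (Y+L_j\xi)\bmod L_j\big),\qquad j\sim\mathrm{Unif}\{1,\dots,J\},\quad Y\sim P,
$$
where $j$, $Y$ and $\xi$ are independent. All integrals below use the uniform probability measure on the union of the $J$ circles, with equal weight on each circle. With respect to it, $\mathsf WP$ has density $\mathbb E_P\,\kappa((o-Y)/L_j)$ at $(j,o)$.

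On each circle this density is a trigonometric polynomial of degree $D$ with constant term $1$. So $\mathsf WP$ is determined by $2DJ=O(b^2\log^2N)$ real expectations. The cross-entropy
$$
\ell(r,y)=-\int\mathsf W\delta_y\,\log r,\qquad\Gamma P=\mathsf WP,\tag{5}
$$
is therefore a loss of dimension $2DJ$. It is finite, because the logarithm of a nonzero, nonnegative trigonometric polynomial is integrable.

Let $\mathsf S_c$ rotate every circle by the length $c$. Adding $c$ to the return applies $\mathsf S_c$ to its summary. Hence
$$
\mathsf W\mathcal T^\pi_hf_{h+1}(x,a)=\mathbb E\big[\mathsf S_c\mathsf Wf_{h+1}(x',\pi)\mid x,a\big].\tag{6}
$$
Backups thus need only the summary, and they involve no projection. We need completeness only at this level.

**Assumption 5.1 (Wrapped completeness).** For all $\pi\in\Pi$, $h\le H$ and $f_{h+1}\in\mathcal F_{h+1}$, some $g\in\mathcal F_h$ satisfies $\mathsf Wg=\mathsf W\mathcal T_h^\pi f_{h+1}$ at every state-action pair.

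Distributional Bellman completeness requires $g=\mathcal T_h^\pi f_{h+1}$, so it implies Assumption 5.1. The algorithm below is P-DISCO with the loss (5), and it reduces to (2) when $H=1$. Its form of pessimism goes back to Xie et al. (2021).

> **Algorithm 1 (Wrapped pessimism).**
> 1. For each $\pi$, $h$, $f_{h+1}$ and $g\in\mathcal F_h$, form the targets $t_i=\mathsf S_{c_{h,i}}\mathsf Wf_{h+1}(x'_{h,i},\pi)$ and the loss $\mathcal L^\pi_h(g;f_{h+1})=-\sum_i\int t_i\log\mathsf Wg(x_{h,i},a_{h,i})$.
> 2. Let $\mathcal F_\pi$ contain each $f\in\mathcal F$ with $\mathcal L^\pi_h(f_h;f_{h+1})\le\min_{g\in\mathcal F_h}\mathcal L^\pi_h(g;f_{h+1})+4\beta$ for all $h$.
> 3. Output a policy $\hat\pi\in\Pi$ minimizing $\hat V(\pi)=\max_{f\in\mathcal F_\pi}\mathbb E_{x\sim d_1}\bar f_1(x,\pi)$.

**Theorem 5.2.** *Under Assumption 5.1, with probability at least $1-\delta$, Algorithm 1 satisfies, for every $\tilde\pi\in\Pi$,*
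$$
V^{\hat\pi}-V^{\tilde\pi}\le O\Bigg(H\sqrt{\frac{\mathrm{Var}(Z^{\tilde\pi})\,C^{\tilde\pi}\beta}{N/J}}+\frac{H^2C^{\tilde\pi}\beta}{N/J}\Bigg),
$$
*where the hidden constant is universal.*

With $b=2$, the summary has $O(\log^2N)$ statistics and $J=O(\log N)$. With $b$ a small fixed power of $N$, the number $J$ is constant and we recover (1), with $H^2$ in place of $H^{2.5}$. The size of the summary never depends on $H$.

**Corollary 5.3 (The optimal overhead).** *For $N$ larger than a universal constant and $\log^3N\le k\le\sqrt N/2$,*
$$
\rho^*(N,k)=\Theta\Big(\frac{\log N}{\log k}\Big).
$$
*The lower bound $\rho^*(N,k)=\Omega(\log N/\log(k+1))$ holds for all $1\le k\le\sqrt N/2$.*

*Proof.* We have $2DJ\le c_1b^2\log^2N$ for a universal $c_1$. Take $b=\lfloor k^{1/6}/\sqrt{c_1}\rfloor$. Then $2DJ\le k$ and $J=O(\log N/\log k)$. Theorem 5.2 with $H=1$ gives the upper bound.

For the lower bound, consider a loss of dimension $k$ and overhead $\rho$. Apply Theorem 4.1 with $m=1$, and take $\delta=1/3$. Then $C^{\pi^\star}\beta\le28\log(k+1)$. Writing $\rho'=28\rho\log(k+1)$ and $\sigma^2=\mathrm{Var}(Z^{\pi^\star})$, we must have
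$$
\sqrt{\frac{\rho'\sigma^2}N}+\frac{\rho'}N\ge\frac1{100}\sqrt{\frac{\sigma^2\log N}N}.
$$
One of the two terms on the left is at least half of the right side. Since $\sigma^2\ge N^{-1/4}/7$, either case gives $\rho'=\Omega(\log N)$. ∎

**Computation.** The loss (5) is convex in the prediction, and a backup multiplies each Fourier coefficient by a phase. Like P-DISCO, Algorithm 1 optimizes over a confidence set. We make no claim that this step is efficient.

### 5.1 Proof of Theorem 5.2

Wang et al. (2024a) bound a difference of means by a standard deviation times a Hellinger-type distance. Our main tool says that this inequality survives wrapping, at the cost of a factor $J$. It is proved in Appendix B.

**Lemma 5.4.** *Let $P,Q$ be distributions on $[0,1]$ and $e=\mathrm{Hel}(\mathsf WP,\mathsf WQ)$. Then*
$$
|\bar P-\bar Q|\le40\,e\sqrt{J\big(\mathrm{Var}(P)+1/N\big)}+4Je^2+16/N.
$$

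**Step 1: concentration.** We use the standard exponential-moment argument for maximum likelihood. Fix $\pi$, $h$, $f_{h+1}$ and $g\in\mathcal F_h$. Let $g^\star\in\mathcal F_h$ represent the backup of $f_{h+1}$, as in Assumption 5.1. Define
$$
X_i=\frac12\int t_i\log\frac{\mathsf Wg(x_{h,i},a_{h,i})}{\mathsf Wg^\star(x_{h,i},a_{h,i})}.
$$
By (6), the conditional mean of $t_i$ is $\mathsf Wg^\star(x_{h,i},a_{h,i})$. Jensen's inequality for the density $t_i$ gives
$$
\mathbb E\exp(X_i)\le\mathbb E_{\nu_h}\int\sqrt{\mathsf Wg\cdot\mathsf Wg^\star}=1-\tfrac12\mathbb E_{\nu_h}\mathrm{Hel}^2(\mathsf Wg,\mathsf Wg^\star).
$$
Apply Markov's inequality to $\exp(\sum_iX_i)$, and take a union bound over at most $H|\Pi|\max_h|\mathcal F_h|^2\le\delta\exp(2\beta)$ choices. With probability at least $1-\delta$, for all of them,
$$
\mathcal L^\pi_h(g;f_{h+1})-\mathcal L^\pi_h(g^\star;f_{h+1})\ge N\,\mathbb E_{\nu_h}\mathrm{Hel}^2(\mathsf Wg,\mathsf Wg^\star)-4\beta.\tag{7}
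$$
We work on this event. In particular, every $f\in\mathcal F_\pi$ satisfies
$$
\mathbb E_{\nu_h}\mathrm{Hel}^2(\mathsf Wf_h,\mathsf W\mathcal T^\pi_hf_{h+1})\le8\beta/N\qquad\text{for all }h.\tag{8}
$$

**Step 2: pessimism.** For each $\pi$, build $f^\pi\in\mathcal F$ backwards, letting $f_h^\pi$ represent the backup of $f^\pi_{h+1}$. By (6) and induction, $\mathsf Wf^\pi_h=\mathsf WZ^\pi_h$. By (7), $f^\pi\in\mathcal F_\pi$.

The mixture $\mathbb E_{x\sim d_1}f_1^\pi(x,\pi)$ has the same summary as $Z^\pi$. Lemma 5.4 with $e=0$ therefore gives $V^\pi\le\hat V(\pi)+16/N$. Consequently,
$$
V^{\hat\pi}\le\hat V(\hat\pi)+16/N\le\hat V(\tilde\pi)+16/N.\tag{9}
$$

**Step 3: error propagation.** Let $f\in\mathcal F_{\tilde\pi}$ attain $\hat V(\tilde\pi)$. Define
$$
e_h^2=\mathbb E_{d_h^{\tilde\pi}}\mathrm{Hel}^2(\mathsf Wf_h,\mathsf WZ^{\tilde\pi}_h),\qquad e_{H+1}=0.
$$
Rotations preserve the Hellinger distance. So (6) and joint convexity give
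$$
\mathbb E_{d_h^{\tilde\pi}}\mathrm{Hel}^2(\mathsf W\mathcal T_h^{\tilde\pi}f_{h+1},\mathsf WZ^{\tilde\pi}_h)\le e_{h+1}^2.
$$
The triangle inequality, (8) and a change of measure then give $e_h\le\sqrt{8C^{\tilde\pi}\beta/N}+e_{h+1}$. Hence $e_1\le\bar e:=H\sqrt{8C^{\tilde\pi}\beta/N}$.

Apply Lemma 5.4 to $P=Z^{\tilde\pi}$ and $Q=\mathbb E_{x\sim d_1}f_1(x,\tilde\pi)$. By joint convexity, $\mathrm{Hel}(\mathsf WP,\mathsf WQ)\le\bar e$. Combining this with (9) and $2\bar e\sqrt{J/N}\le J\bar e^2+1/N$, we obtain
$$
V^{\hat\pi}-V^{\tilde\pi}\le40\,\bar e\sqrt{J\,\mathrm{Var}(Z^{\tilde\pi})}+24J\bar e^2+52/N.
$$
Since $C^{\tilde\pi}\ge1$ and $\beta\ge\log2$, the last term is $O(J\bar e^2)$. ∎

## 6 Conclusion

Fitting $k$ statistics in place of the whole return distribution costs a factor $\Theta(\log N/\log k)$ in sample size. The likelihood in DistRL can therefore be compressed to any fixed power of $N$ statistics at constant cost, and no further. The same rate is attained at every horizon, with exact backups and a weaker completeness assumption. We do not show that the lower bound is tight for $k<\log^3N$, and we do not address the optimal dependence on $H$.

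# Appendices

## A Proofs for CB Lemmas

**Proof of Lemma 4.2.** Apply Definition 3.1 to $U_{\mathcal Y}$. Consider the polytope of distributions $P'$ on $\mathcal Y$ with $\mathbb E_{P'}v=0$, which contains $U_{\mathcal Y}$. On this polytope $R^*(P')=R(\Gamma U_{\mathcal Y},P')$, so $I$ is linear there. Hence some vertex $P'$ satisfies $I(P')\ge I(U_{\mathcal Y})$.

The polytope is defined by nonnegativity and $k+1$ linear equations. So the support $T$ of the vertex has at most $k+1$ points. Since $R^*(P')\le R(\Gamma U_T,P')$,
$$
I(U_{\mathcal Y})\le I(P')\le\mathbb E_{Y\sim P'}\big[\ell(\Gamma U_T,Y)-\ell(\Gamma\delta_Y,Y)\big].
$$
Choose $y\in T$ maximizing the bracket. The bracket is finite because $R^*(U_T)$ and $R^*(\delta_y)$ are finite. ∎

**Proof of Lemma 4.3.** Split $\mathcal Y$ recursively into halves of consecutive points. For a block $B$ with left half $B_0$ and right half $B_1$, define
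$$
\gamma(B)=R^*(U_B)-\tfrac12R^*(U_{B_0})-\tfrac12R^*(U_{B_1}).
$$
Average $\gamma$ over the blocks at each depth, and sum over the depths $0,\dots,n-1$. The sum telescopes to $I(U_{\mathcal Y})$. So some block satisfies $\gamma(B)\le I(U_{\mathcal Y})/n$.

Fix this block. Let $w=|B|/M$, $P_t=(1-t)U_{B_0}+tU_{B_1}$ and $\varphi(t)=R^*(P_t)$. For $t\in(0,1)$, the loss of $\Gamma P_t$ is finite on $B$, so we can define
$$\lambda(t)=R(\Gamma P_t,U_{B_1})-R(\Gamma P_t,U_{B_0}).$$
For all $t'\in[0,1]$,
$$
\varphi(t')\le R(\Gamma P_t,P_{t'})=\varphi(t)+(t'-t)\lambda(t).\tag{10}
$$
This implies $\lambda(\frac14)\le4(\varphi(\frac14)-\varphi(0))$ and $-\lambda(\frac34)\le4(\varphi(\frac34)-\varphi(1))$. It also implies $\varphi(\frac14)+\varphi(\frac34)\le2\varphi(\frac12)$. Therefore
$$\lambda(\tfrac14)-\lambda(\tfrac34)\le8\gamma(B).$$

Divide $[\frac14,\frac34]$ into $q$ intervals of length $\eta$. On one of them, $[t,t+\eta]$, we have $\lambda(t)-\lambda(t+\eta)\le16\eta\gamma(B)$. Set $P=P_t$ and $Q=P_{t+\eta}$. Using (10) twice,
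$$
R(\Gamma Q,P)-R^*(P)=\varphi(t+\eta)-\eta\lambda(t+\eta)-\varphi(t)\le\eta\big(\lambda(t)-\lambda(t+\eta)\big)\le16\eta^2\gamma(B).
$$
This proves claim 3. Claim 1 holds because $B_1$ is $B_0$ shifted by $w/2$.

For claim 2, the support of $P$ has diameter at most $w$, so $\mathrm{Var}(P)\le w^2/4$. The variance between the two halves is $t(1-t)w^2/4\ge3w^2/64$. Each atom has mass at least $\frac14\cdot\frac2M$. ∎

**Lemma A.1.** *For $N$ larger than a universal constant, the two events in Step 2 of Section 4.1 hold together with probability at least $0.4$.*

*Proof.* Let $X_i$ indicate that $x^i$ is lucky, and let $p=1/|T|\ge1/(k+1)$. Then $\mathbb EX_i=p(1-1/N)^{N-1}\ge p\exp(-1)$. For $i\ne j$,
$$
\mathbb EX_iX_j=p^2\big(1-\tfrac1N\big)\big(1-\tfrac2N\big)^{N-2}\le\tfrac N{N-1}(\mathbb EX_i)^2.
$$
So $X=\sum_iX_i$ has mean $\bar X\ge110m$ and variance at most $\bar X+\bar X^2/(N-1)$. Chebyshev's inequality gives
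$$\Pr(X<m)\le\Pr(X<\bar X/2)\le\frac4{\bar X}+\frac4{N-1}\le0.04.$$

For the second event, $N_1$ is binomial with success probability $(1-\alpha)/2$. Thus $N_1\ge N/4$ with probability $1-o(1)$. Given $N_1$, the costs at $(x^0,1)$ are i.i.d. from $P$. Let $\sigma_g^2=\mathrm{Var}_P(g)$. If $\sigma_g=0$, the event is certain.

Otherwise, the lower bound on the atoms of $P$ gives $|g-\mathbb E_Pg|\le\sigma_g\sqrt{2M}$ on its support. Hence $\mathbb E_P|g-\mathbb E_Pg|^3\le\sigma_g^3\sqrt{2M}$. The Berry–Esseen theorem (Feller, 1971, §XVI.5) bounds the Kolmogorov distance between the standardized sum and a standard normal by $3\,\mathbb E_P|g-\mathbb E_Pg|^3/(\sigma_g^3\sqrt{N_1})$. When $N_1\ge N/4$, this is at most $3\sqrt{8M/N}=o(1)$.

So the second event has probability at least $\frac12-o(1)$, uniformly over losses. A union bound completes the proof. ∎

## B Proofs for Offline RL

Let $\xi_1,\dots,\xi_J$ be independent, with $\xi_j$ distributed as $L_j\xi$, and let $\xi_0=0$. We build an almost unbiased estimate of a displacement $u$ from its wrapped observations. Its second moment is of order $u^2$, because each circle corrects only what the next finer circle misses.

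**Lemma B.1.** *There are $L_j$-periodic functions $\chi_j:\mathbb R\to[-4,4]$ such that, for all $|u|\le1$,*
$$
\Big|\sum_{j=1}^J\mathbb E\chi_j(u+\xi_j)-u\Big|\le\frac8N,\qquad\sum_{j=1}^J\mathbb E\chi_j(u+\xi_j)^2\le400\Big(u^2+\frac1N\Big).
$$

*Proof.* **Step 1: the noise is small.** The normalizing constant of $\kappa$ is $4^{-D}\binom{2D}D\ge1/(2\sqrt D)$. Also $\cos x\le\exp(-x^2/2)$ on $[-\pi/2,\pi/2]$. So $\kappa(t)\le2\sqrt D\exp(-\pi^2Dt^2)$ on $[-\frac12,\frac12]$, and
$$
\varepsilon:=\Pr\Big(|\xi|\ge\frac1{8b}\Big)\le2\exp\Big(-\frac{\pi^2D}{64b^2}\Big)\le\frac2N.
$$

**Step 2: smoothed remainders.** Let $\langle v\rangle_j$ be the representative of $v$ modulo $L_j$ in $[-L_j/2,L_j/2)$. Define
$$
p_j(v)=\mathbb E\langle v+\xi_{j-1}\rangle_j,\qquad q_j(v)=\mathbb E\langle v+\xi_j\rangle_j.
$$
Both functions are bounded by $L_j/2$. We claim that
$$
|p_j(v)-v|\le\varepsilon L_j\quad\text{and}\quad|q_j(v)-v|\le\varepsilon L_j\qquad\text{whenever }|v|\le L_j/4.\tag{11}
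$$
Indeed, let $\zeta$ be $\xi_{j-1}$ or $\xi_j$. The event $|\zeta|<L_j/4$ has probability at least $1-\varepsilon$. On it, $\langle v+\zeta\rangle_j-v=\zeta$, which contributes zero to the mean by symmetry. Off it, $|\langle v+\zeta\rangle_j-v|\le L_j$.

Set $\chi_j=p_j-q_{j+1}$ for $j<J$, and $\chi_J=p_J$. Since $L_j=bL_{j+1}$ with $b$ an integer, $\chi_j$ is $L_j$-periodic. Also $|\chi_j|\le L_j\le4$.

**Step 3: the mean.** Let $\Lambda_j(u)=\mathbb E\langle u+\xi_{j-1}+\xi_j\rangle_j$. Then $\mathbb E\chi_j(u+\xi_j)=\Lambda_j(u)-\Lambda_{j+1}(u)$ for $j<J$, and $\mathbb E\chi_J(u+\xi_J)=\Lambda_J(u)$. The sum telescopes to $\Lambda_1(u)=q_1(u)$. Since $L_1=4$, (11) gives $|q_1(u)-u|\le4\varepsilon\le8/N$.

**Step 4: the second moment.** Fix $j<J$. There are three cases.

- If $|v|\le L_{j+1}/4$, then (11) gives $|\chi_j(v)|\le2\varepsilon L_j$.
- If $L_{j+1}/4<|v|\le L_j/4$, then $|\chi_j(v)|\le|v|+\varepsilon L_j+L_{j+1}/2\le3|v|+\varepsilon L_j$.
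- If $|v|>L_j/4$, then $|\chi_j(v)|\le L_j$.

In every case,
$$
|\chi_j(v)|\le2\varepsilon L_j+\min\{4|v|,L_j\}\,\mathbf 1\{|v|>L_{j+1}/4\}.
$$
Now put $v=u+\xi_j$. With probability $1-\varepsilon$ we have $|\xi_j|<L_{j+1}/8$. On that event, $|v|>L_{j+1}/4$ implies both $8|u|>L_{j+1}$ and $|v|\le2|u|$. Therefore
$$
\mathbb E\chi_j(u+\xi_j)^2\le9\varepsilon L_j^2+2\min\{8|u|,L_j\}^2\,\mathbf 1\{8|u|>L_{j+1}\}.
$$

The first terms sum to at most $9\varepsilon\cdot16\cdot\frac43\le384/N$. Among the second terms, the first nonzero one is at most $128u^2$. All later indices have $L_j<8|u|$, and $L_j$ decreases geometrically, so they contribute at most $\frac43\cdot128u^2$. Finally, $\chi_J^2\le L_J^2/4\le4/N$. The total is at most $400(u^2+1/N)$. ∎

**Proof of Lemma 5.4.** Define $A(j,o)=J\chi_j(o-\bar P)$. This is well defined on the circles by periodicity, and $|A|\le4J$. Apply Lemma B.1 with $u=Y-\bar P$, and average over $Y\sim P$ or $Y\sim Q$. Writing $p=\mathsf WP$ and $q=\mathsf WQ$, we get
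$$
\Big|\int Ap\Big|\le\frac8N,\qquad\Big|\int Aq-(\bar Q-\bar P)\Big|\le\frac8N,\qquad\int A^2p\le400J\Big(\mathrm{Var}(P)+\frac1N\Big).
$$
Next, $q-p=2\sqrt p\,(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$. By Cauchy–Schwarz,
$$
\Big|\int A(q-p)\Big|\le2e\Big(\int A^2p\Big)^{1/2}+4Je^2.
$$
Combining the last two displays proves the lemma. ∎
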